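# A SHORT PROOF OF THE THRESHOLD STRUCTURE FOR SINGLE VEHICLE ROUTING WITH ORDERED CUSTOMERS AND UNIFIED LOAD

Claude

*Autonomous unpublished manuscript*

A vehicle with one compartment delivers $K$ products to $N$ customers in a fixed order and may restock at a depot. The customers have independent discrete demand vectors, each of which fits in the vehicle, and the travel costs are symmetric and satisfy the triangle inequality. Pandelis, Karamatsoukis, and Kyriakidis showed that a threshold-type policy minimizes the expected total cost. We give a shorter proof of their theorem, for every $K$. A change of decision variable merges the dynamic programming equations into one equation from which monotonicity can be read off. The same equation yields optimal threshold-type policies for the periodic problem, under both the discounted and the average-cost criterion.

## 1. INTRODUCTION

Vehicle routing problems ask how goods should be carried from a depot to a set of customers at least cost. Their study began with Dantzig and Ramser [2] and is surveyed in Toth and Vigo [9]. When a demand is revealed only on arrival, the vehicle may run short, and it can pay to restock before this happens. If the customer order is fixed, the best restocking decisions can be computed by dynamic programming (Yee and Golden [11]). Zhao and Xiao [12] compare fixed-order policies with fully adaptive ones.

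For one product, Yang, Mathur, and Ballou [10] showed that the vehicle should continue to the next customer exactly when its remaining load is at least a critical number. The underlying fact is that a larger load never increases the expected future cost. A recent proof of this fact for one product, which compares the restocking trips required by two loads, appears in Legault et al. [3, Lemma 1]. Several products in separate compartments were treated by Pandelis, Kyriakidis, and Dimitrakos [5].

This paper concerns products that share one compartment, so that their mix must be chosen at every visit to the depot. Tatarakis and Minis [8] stated a threshold result for two products, with a proof in Tatarakis [7]. The closest work to ours is that of Pandelis, Karamatsoukis, and Kyriakidis [4], who settled the problem for any number of products. The formulation and the theorem of Section 2 are theirs. Their proof is a backward induction, each step of which analyzes a minimum over a state-dependent set of loads and then compares states in four cases, the last with two subcases.

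We keep the backward induction and remove the need for both of these arguments. We describe a restocking decision by what the vehicle takes *out of the depot*, rather than by what it takes to the next customer. The choices then range over one fixed set, and the equations for states with and without a shortage become a single minimum of three terms. Each term inherits monotonicity directly from the next stage.

Section 2 contains the model, the theorem and its proof. Section 3 applies the same equation to the infinite-horizon problem, and Section 4 concludes.

## 2. THE FINITE-HORIZON PROBLEM

Node $0$ is the depot, and customers $1,\dots,N$ are served in this order by a vehicle of integer capacity $Q\ge 1$. The sets of *loads* and of *full loads* are

$$L=\Big\{y\in\mathbb Z_{\ge0}^K:\ \sum_i y_i\le Q\Big\},\qquad F=\Big\{u\in L:\ \sum_i u_i=Q\Big\}.$$

Vectors are compared componentwise, and "non-increasing" refers to this order. The demand $\xi^j$ of customer $j$ is a random element of $L$ with an arbitrary known distribution. It is observed on the first visit, and different customers have independent demands.

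The travel costs $c_{ij}$ are non-negative, symmetric, and satisfy the triangle inequality. In particular,

$$c_{0,j+1}\le c_{j0}+c_{j,j+1},\qquad j=1,\dots,N-1. \tag{1}$$

On its first visit to a customer the vehicle delivers what it can. The *state* $z$ is its load on arrival minus the demand, and lies in $S=\{y-x:\ x,y\in L\}$. Put

$$z_i^-=\min\{z_i,0\},\qquad z^-=(z_1^-,\dots,z_K^-),\qquad \zeta=\sum_i z_i^-.$$

Thus $-z^-\in L$ lists the items still owed, and $\zeta=0$ exactly when $z\in L$. At a customer $j<N$ the choices are as follows.

- If $\zeta=0$, the vehicle drives to customer $j+1$ either directly or through the depot, where it takes any full load.
- If $\zeta<0$, it fetches the owed items from the depot and delivers them. It then drives to customer $j+1$ either directly, with any $Q+\zeta$ items that it loaded alongside the owed ones (*one trip*), or through the depot, where it takes any full load (*two trips*).

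The route ends at the depot once customer $N$ is fully served.

Let $f_j(z)$ be the least expected remaining cost from state $z$ at customer $j$. For $j<N$ the dynamic programming equations are

$$f_j(z)=\min\{H_j(z),A_j\}\qquad\text{if }\zeta=0, \tag{2}$$

$$f_j(z)=2c_{j0}+\min\{\widetilde H_j(\zeta),A_j\}\qquad\text{if }\zeta<0, \tag{3}$$

where

$$H_j(y)=c_{j,j+1}+Ef_{j+1}(y-\xi^{j+1}),\qquad y\in L, \tag{4}$$

$$\widetilde H_j(\zeta)=\min\Big\{H_j(\theta):\ \theta\in L,\ \sum_i\theta_i=Q+\zeta\Big\}, \tag{5}$$

$$A_j=c_{j0}+c_{0,j+1}+\min_{u\in F}Ef_{j+1}(u-\xi^{j+1}). \tag{6}$$

At the last customer,

$$f_N(z)=c_{N0}+2c_{N0}\mathbf 1(\zeta<0). \tag{7}$$

The entries of (2) and (3) follow the order of the choices above. Ties are resolved in favor of fewer depot visits.

**THEOREM 1** ([4, Theorem 1]): *Under the above assumptions, the optimal decision at each customer $j\in\{1,\dots,N-1\}$ has the following form.*

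*(i) For all integers $z_1,\dots,z_{K-1}\ge0$ with sum at most $Q$, there is a threshold*
$$s_j(z_1,\dots,z_{K-1})\in\{0,1,\dots,Q+1-z_1-\dots-z_{K-1}\}$$
*such that, in state $z\in L$, the vehicle drives directly to customer $j+1$ if and only if $z_K\ge s_j(z_1,\dots,z_{K-1})$.*

*(ii) This threshold is a non-increasing function of $(z_1,\dots,z_{K-1})$.*

*(iii) There is an integer $s_j\le0$ such that, in a state with $\zeta<0$, the vehicle makes two trips if and only if $\zeta<s_j$.*

**PROOF:** Set $H_j=+\infty$ on $S\setminus L$. A vehicle that leaves the depot with $u\in F$ and delivers the owed items is left with $\theta=u+z^-$. This vector has sum $Q+\zeta$, and every load $\theta$ with that sum arises in this way, from $u=\theta-z^-$. Hence, for $\zeta<0$,

$$\widetilde H_j(\zeta)=\min_{u\in F}H_j(u+z^-). \tag{8}$$

It follows that, for **every** $z\in S$,

$$f_j(z)=\min\Big\{H_j(z),\quad 2c_{j0}+\min_{u\in F}H_j(u+z^-),\quad 2c_{j0}\mathbf 1(\zeta<0)+A_j\Big\}. \tag{9}$$

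Indeed, if $\zeta<0$, the first entry is infinite and what remains is (3). If $\zeta=0$, the middle entry equals $A_j+c_{j0}+c_{j,j+1}-c_{0,j+1}$, which is at least $A_j$ by (1), and what remains is (2).

By (7), $f_N$ is non-increasing. If $f_{j+1}$ is non-increasing on $S$, then so is $H_j$, by (4) and because a state lying above a load is itself a load. Since $z^-$ is non-decreasing in $z$, all three entries of (9) are then non-increasing, and hence so is $f_j$. By induction every $H_j$ is non-increasing, and by (8) with $z=(\zeta,0,\dots,0)$ so is every $\widetilde H_j$.

The restocking set $D=\{y\in L:H_j(y)>A_j\}$ is therefore downward closed in $\mathbb Z_{\ge0}^K$. This gives (i) and (ii), with $s_j(z_1,\dots,z_{K-1})$ the least integer $t\ge0$ such that $(z_1,\dots,z_{K-1},t)\notin D$. The upper bound on the threshold holds because $D\subseteq L$. Likewise, the values $\zeta\in\{-Q,\dots,-1\}$ with $\widetilde H_j(\zeta)>A_j$ form a possibly empty initial segment $\{-Q,\dots,s_j-1\}$, which gives (iii). ■

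*Remark 1:* If ties are resolved in favor of more depot visits, replace $>$ by $\ge$ in the last paragraph of the proof. The theorem thus holds whether a decision is called optimal when it is strictly better than its alternative or when it is merely no worse.

*Remark 2:* Equation (9) has a physical meaning. A better-stocked vehicle can follow a worse-stocked one and take the same full load $u$ from the depot. It owes no more, so it is left with no less. If it owes nothing, it omits the return to the customer, which by (1) costs nothing extra.

*Remark 3:* The substitution (8) replaces the chain of inequalities in [4, Eq. (8)] and uses no induction hypothesis. Identity (9) replaces the four cases of that proof, including the comparison of $z_K=0$ with $z_K=-1$ through [4, Eqs (9)–(11)] and its two subcases. The remaining ingredients are borrowed. The bound on $A_j$ by means of (1) occurs in [4, Eq. (9)]. For $K=1$, the expression $u+z^-$ is the usual load after a shortage in the single-product recursion [10,11]. Assigning infinite cost to infeasible decisions is a standard device, as is propagating monotonicity by backward induction (see Puterman [6, Section 4.7]).

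*Remark 4:* The triangle inequality is assumed in [4], and the instance (1) is the one used in the proof there. The instance displayed with the model there is a different one, $c_{j,j+1}\le c_{j0}+c_{0,j+1}$. The following example shows that the latter alone does not imply the theorem.

*Example 1:* Take $K=1$, $N=3$, $Q=2$, with $\xi^1$ uniform on $\{0,1,2\}$ and $\xi^2=\xi^3=1$. Let the symmetric costs be $c_{12}=c_{23}=c_{20}=1$, $c_{10}=3$ and $c_{30}=4$. They satisfy $c_{j,j+1}\le c_{j0}+c_{0,j+1}$ but violate (1). Equations (2)–(7) give $f_2(-1)=7$, $f_2(0)=9$ and $f_2(1)=5$, so that

$$H_1(0)=8,\qquad H_1(1)=10,\qquad H_1(2)=6,\qquad A_1=9.$$

At customer 1 the vehicle should drive on with zero or two items but restock with one item. No threshold describes this rule.

## 3. THE INFINITE-HORIZON PROBLEM

Suppose now, as in [4, Section 3], that customer $N$ is followed by customer $1$ and service continues forever. Demands are drawn independently in each cycle from the same distributions. We read $N+1$ as $1$ and assume (1) for $j=N$ as well. The states are the pairs $(j,z)$, every customer offers the choices of Section 2, and each decision takes one unit of time.

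For a policy $\pi$ and a given initial state, let $r_t$ be the expected cost of the decision at time $t$. The discounted cost, for $0<\alpha<1$, and the average cost are

$$V_\pi^\alpha=\sum_{t\ge0}\alpha^tr_t,\qquad g_\pi=\limsup_{n\to\infty}\bar r_n,\quad\text{where }\ \bar r_n=\frac1n\sum_{t<n}r_t .$$

**COROLLARY 1** (cf. [4, Section 3]): *Under these assumptions, for each of the two criteria there is a stationary policy of the form (i)–(iii) at every customer that is optimal from every initial state.*

**PROOF:** We use two standard facts about discounted problems with finitely many states and actions [6, Chapter 6]. Value iteration converges to the optimal value function $V^\alpha$, and a stationary policy that attains the minimum in the optimality equation is optimal.

One step of value iteration, applied to a function $V$, is given by (2)–(6) with $\alpha V(j+1,\cdot)$ in place of $f_{j+1}$. Identities (8) and (9) hold for any real-valued function in that place, so the step preserves the property of being non-increasing in $z$. Starting from $V=0$ and passing to the limit, we find that $V^\alpha$ has this property. The corresponding $H_j$ and $\widetilde H_j$ are then non-increasing, and the last paragraph of the proof of Theorem 1 supplies the thresholds.

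For the average cost we use the finiteness argument of Blackwell [1]. There are finitely many deterministic stationary policies, so one policy $\pi^*$ of the form (i)–(iii) is discount optimal along a sequence $\alpha_m\uparrow1$. For any policy $\pi$,

$$(1-\alpha)V^\alpha_\pi=\sum_{n\ge1}(1-\alpha)^2n\alpha^{n-1}\,\bar r_n .$$

The numbers $\bar r_n$ are bounded, their weights sum to $1$, and each weight tends to $0$ as $\alpha\uparrow1$. Hence the upper limit of the left side is at most $g_\pi$, and the left side tends to $g_\pi$ whenever $\bar r_n$ converges. The latter holds for $\pi^*$, since the Cesàro averages of the powers of a finite stochastic matrix converge. Therefore

$$g_{\pi^*}=\lim_{m}(1-\alpha_m)V^{\alpha_m}_{\pi^*}\le\limsup_{m}(1-\alpha_m)V^{\alpha_m}_{\pi}\le g_\pi .\qquad ■$$

## 4. CONCLUSIONS

All three parts of the threshold theorem of Pandelis, Karamatsoukis, and Kyriakidis follow from identities (8) and (9). The first indexes restocking decisions by the full load taken from the depot. The second offers the vehicle a return trip even when nothing is owed, an option that the triangle inequality makes harmless. After these two changes the induction needs no case analysis, and the same step serves for the infinite-horizon problem.

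## References

1. Blackwell, D. (1962). Discrete dynamic programming. *Annals of Mathematical Statistics* 33: 719–726.
2. Dantzig, G.B. & Ramser, J.H. (1959). The truck dispatching problem. *Management Science* 6: 80–91.
3. Legault, R., Jodiawan, P., Côté, J.-F., & Coelho, L.C. (2025). Superadditivity-based valid inequalities and asymptotic bounds for the vehicle routing problem with stochastic demands. arXiv:2508.05877.
4. Pandelis, D.G., Karamatsoukis, C.C., & Kyriakidis, E.G. (2013). Single vehicle routing problems with a predefined customer order, unified load and stochastic discrete demands. *Probability in the Engineering and Informational Sciences* 27: 1–23.
5. Pandelis, D.G., Kyriakidis, E.G., & Dimitrakos, T.D. (2012). Single vehicle routing problems with a predefined customer sequence, compartmentalized load and stochastic demands. *European Journal of Operational Research* 217: 324–332.
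6. Puterman, M.L. (1994). *Markov decision processes: discrete stochastic dynamic programming*. New York: Wiley.
7. Tatarakis, A. (2007). *A class of single vehicle routing problems with predefined customer sequence and depot returns*. Ph.D. thesis, University of the Aegean, Chios, Greece.
8. Tatarakis, A. & Minis, I. (2009). Stochastic single vehicle routing with a predefined customer sequence and multiple depot returns. *European Journal of Operational Research* 197: 557–571.
9. Toth, P. & Vigo, D. (Eds.) (2002). *The vehicle routing problem*. Philadelphia, PA: SIAM.
10. Yang, W.-H., Mathur, K., & Ballou, R.H. (2000). Stochastic vehicle routing problem with restocking. *Transportation Science* 34: 99–112.
11. Yee, J.R. & Golden, B.L. (1980). A note on determining operating strategies for probabilistic vehicle routing. *Naval Research Logistics Quarterly* 27: 159–163.
12. Zhao, J. & Xiao, M. (2026). Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802.
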